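# Spectral Estimation with Unknown Discontinuities: Boundary Tapers and Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary Gaussian series whose log-spectrum has jumps of unknown number, position and height. The log-spectrum is bounded and Hölder between the jumps, the jumps are separated, and their heights are bounded above and below. A taper of constant modulus is shown to make Whittle's likelihood for the position of a jump asymptotically exact. A data adaptive estimate built on this taper attains the local asymptotic minimax mean square error $R(J)/N^2$, where $J$ is the height of the jump. The constant $R(J)$ behaves like $16\zeta(3)/J^4$ for small $J$ and like a multiple of $1/J^2$ for large $J$. For Hölder exponents above $1/2$, the series is asymptotically equivalent, in Le Cam's sense, to independent periodogram ordinates together with one independent, explicit Gaussian vector per jump. It is not equivalent to the usual regression or white noise models.

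## §1. Introduction

Let $x=(x_1,\dots,x_N)$ be a record of a real, centered, stationary Gaussian series, with $\mathbf{Cov}[x_m,x_n]=\int_{-1/2}^{1/2}S(f)e^{2\pi i(m-n)f}df$. We assume that $\theta=\ln S$ lies in the class $\Theta$ of functions
$$\theta(f)=g(f)+\sum_{j=1}^r J_j\,1\{|f|>\tau_j\},\qquad |f|\le 1/2. \tag{1}$$
Here $g$ is even, $|g|\le M$, $|g(f)-g(f')|\le M|f-f'|^\alpha$, and $\delta\le|J_j|\le M$. The points $0<\tau_1<\dots<\tau_r<1/2$, endpoints included, are at least $\delta$ apart. The constants $0<\alpha\le1$, $0<\delta<1/4$ and $M\ge1$ are fixed, while $r$, $\tau_j$, $J_j$ and $g$ are unknown.

Sidorenko and Riedel [10] treat spectral estimates as regression data and switch to boundary kernels at a discontinuity whose position is given. We ask what the record contains when the discontinuities are not given, and how much of the regression picture survives.

The answer rests on the *boundary taper* and its transform,
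$$\nu_n=N^{-1/2}\Big(\frac{n-1/2}{N-n+1/2}\Big)^{iJ/2\pi},\qquad y_J(f)=\sum_{n=1}^N\nu_nx_ne^{-2\pi inf}. \tag{2}$$
With $|y_J|^2$ in place of the periodogram, Whittle's formula gives the true likelihood of the jump position up to a vanishing error (Theorems 1 and 3). This leads to an efficient adaptive estimate and to its exact asymptotic risk (Theorems 2 and 4). For $\alpha>1/2$, Theorem 5 describes the whole experiment, uniformly over $\Theta$.

Golubev, Nussbaum and Zhou [4] proved equivalence to independent observations for Sobolev smoothness above $1/2$, and to white noise under a further Besov condition. These assumptions exclude jumps, and Corollary 2 shows that both conclusions fail on $\Theta$. Contiguity of Whittle's model for smooth spectra is proved in [2].

Taniguchi [11] studied parametric spectra with unknown jumps; see also [12]. He found that local asymptotic normality fails and that Bayes estimates are efficient while maximum likelihood is not. Those qualitative conclusions are his. We use nothing from [11] and have not compared its limit process with ours.

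The integral equation in §2 is solved by Carleman's method [1]. The same confluent hypergeometric functions are known for orthogonal polynomials near a jump of the weight [3]. The posterior tail bound follows Ibragimov and Has'minskii [5], and the truncated second moment method of §6 is standard in testing [6].

**Conventions.** We put $\lambda=\ln N$ and $L=\lceil\lambda^{10}\rceil$, and take $N$ large. Positive constants $c,C$ depend only on $\alpha,\delta,M$ and may change from line to line. All bounds are uniform over $\Theta$. They persist when the jumps are moved by $o(1)$, since $\delta$ may be halved.

We use two standard facts about centered Gaussian vectors whose covariances have spectra in $[c,C]$. Their Kullback divergence is at most $C\|\Sigma-\Sigma'\|_F^2$, so their total variation distance is at most $C\|\Sigma-\Sigma'\|_F$. A centered quadratic form $q$ with matrix $Q$ satisfies
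$$\mathbf P(|q|>t)\le2e^{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)},\qquad \mathbf E\,e^{|q|/(C\|Q\|_F)}\le2. \tag{3}$$

## §2. The edge process and its likelihood

We begin with a pure step in continuous time. Fix levels $S_\pm>0$ and set
$$J=\ln(S_+/S_-)\neq0,\qquad \kappa=1/S_--1/S_+.$$
Let $s_u(v)$ equal $S_-$ for $v\le u$ and $S_+$ for $v>u$. For $\phi\in L^2(0,1)$ write $\hat\phi(v)=\int_0^1\phi(t)e^{-2\pi ivt}dt$, and let $e_v(t)=e^{2\pi ivt}$.

The *edge process* with edge $u$ is the centered, circular complex Gaussian family $\xi(\phi)$ with
$$\mathbf E\,\xi(\phi)\overline{\xi(\chi)}=\langle\phi,K_u\chi\rangle=\int_{\mathbb R}\overline{\hat\phi}\,\hat\chi\,s_u\,dv .$$
Denote its law by $P_u$. Modulation by $e_a$ carries $P_u$ to $P_{u+a}$, and $\partial_uK_u=-(S_+-S_-)e_ue_u^*$ has rank one.

Let $w(t)=((1-t)/t)^{iJ/2\pi}$. Beta integrals give
$$\hat w(0)=\frac{J/2}{\sinh(J/2)},\qquad \psi(v)\equiv\frac{\hat w(v)}{\hat w(0)}=\sum_{k\ge0}\frac{(1-iJ/2\pi)_k}{k!\,(k+1)!}(-2\pi iv)^k, \tag{4}$$
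where $(\cdot)_k$ is the rising factorial. Integration by parts on $[1/|v|,1-1/|v|]$ gives
$$|\hat w(v)|\le C(1+|J|)\,\frac{\ln|v|}{|v|},\qquad |v|\ge2. \tag{5}$$

**Theorem 1.** *We have $K_u(we_u)=\sqrt{S_+S_-}\,e_u$. With $Y(v)=\xi(we_v)$,*
$$\ell(u)\equiv\ln\frac{dP_u}{dP_0}=\int_0^u\big(J-\kappa|Y(v)|^2\big)\,dv. \tag{6}$$

**Proof.** By modulation, it suffices to prove the first claim for $u=0$. The function $F(z)=(1-1/z)^{iJ/2\pi}-1$ is bounded and analytic off $[0,1]$, and is $O(1/z)$ at infinity. Its boundary values $F_+$ from above and $F_-$ from below therefore lie in $L^2(\mathbb R)$. They contain only positive and only negative frequencies, respectively.

Off $[0,1]$ they agree, and on $(0,1)$ we have $F_\pm=e^{\mp J/2}w-1$. Thus $2\sinh(J/2)\,w1_{(0,1)}=F_--F_+$. Applying the multiplier $s_0$ and restricting to $(0,1)$,
$$2\sinh(J/2)\,K_0w=S_-F_--S_+F_+=S_+-S_-.$$
This is the first claim.

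Since $K_u-K_0$ is of trace class,
$$\ell(u)=-\langle\xi,(K_u^{-1}-K_0^{-1})\xi\rangle-\ln\det(K_0^{-1}K_u).$$
By the first claim, $\partial_uK_u^{-1}=\kappa\,(we_u)(we_u)^*$. The derivative of the log-determinant is $-(S_+-S_-)\hat w(0)/\sqrt{S_+S_-}=-J$. Integration gives (6). ∎

Writing $K_0=K_v+(S_+-S_-)\int_0^ve_te_t^*\,dt$, we obtain the covariance of $Y$ under $P_0$:
$$\frac\kappa J\,\mathbf E\,Y(u)\overline{Y(v)}=\overline{\psi(v-u)}+J\int_0^v\overline{\psi(t-u)}\,\psi(t-v)\,dt. \tag{7}$$
So the law of $\ell$ depends only on $J$. The score $\ell'(0)$ is $J(1-\eta)$ with $\eta$ standard exponential, and the Fisher information is exactly $J^2$.

## §3. Error of the optimal edge estimate

Let $Z=e^\ell$, and let $\mu$ be the probability measure with density proportional to $Z$. Pitman's estimate and its risk under $P_0$ are
$$\bar u=\int u\,\mu(du),\qquad R(J)=\mathbf E\,\bar u^2 .$$
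In this section $c$ and $C$ are absolute constants.

**Theorem 2.** *Let $\sigma=(1+|J|)/J^2$. Then $\mu$ is well defined, and*
$$\mathbf E\,\mu(|u|>\sigma y)\le Ce^{-cy}\quad(y>0),\qquad c\sigma^2\le R(J)\le C\sigma^2. \tag{8}$$
*Moreover $J^4R(J)\to16\zeta(3)$ as $J\to0$, and $J^2R(J)$ has a finite positive limit as $|J|\to\infty$.*

**Proof.** By reflection we may take $J>0$. The Hellinger affinity $\rho(u)$ of $P_a$ and $P_{a+u}$ does not depend on $a$, and hence is even in $u$.

*The affinity.* For $u>0$, the eigenvalues $\beta_i$ of $1-K_0^{1/2}K_{-u}^{-1}K_0^{1/2}$ lie in $[0,1-e^{-J}]$. Under $P_0$,
$$\ell(-u)=\sum_i\big[\beta_i\eta_i+\ln(1-\beta_i)\big]$$
with independent standard exponentials $\eta_i$. Put $D(u)=-\mathbf E\,\ell(-u)$. Then
$$D=\sum_i\sum_{k\ge2}\frac{\beta_i^k}k,\qquad -\ln\rho=\sum_i\sum_{k\ge2}\Big(\frac12-2^{-k}\Big)\frac{\beta_i^k}k .$$
Comparing the two series, and computing $D$ from (6) and (7), we get
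$$\frac D4\le-\ln\rho\le\frac D2,\qquad D(u)=J^2\int_0^u(u-v)|\psi(v)|^2dv. \tag{9}$$

By (4), $|\psi(v)|\ge1/2$ when $(2\pi+J)|v|\le1/2$. Hence $D(\sigma s)\ge cs$ for $s\ge1$. Since $\mathbf E|Y|^2\ge S_-$, we also have $D'\le J-1+e^{-J}\le1/\sigma$. So $Z_s=Z(\sigma s)$ satisfies
$$\mathbf E|Z_s-Z_{s'}|\le2|s-s'|^{1/2},\qquad \mathbf E\,Z_s^{1/2}\le e^{-c|s|}\quad(|s|\ge1). \tag{10}$$
The first bound uses $\|P_a-P_{a+u}\|_1\le2(1-\rho(u)^2)^{1/2}$.

*The tails.* Approximate $\int_n^{n+1}Z_s\,ds$ by a Riemann sum of mesh $h$. By (10), the square root of this integral has mean at most $2h^{1/4}+h^{-1/2}e^{-cn}$. Take $h$ of order $e^{-cn}$, argue likewise for negative $s$, and sum:
$$\mathbf E\Big(\int_{|s|>y}Z_s\,ds\Big)^{1/2}\le Ce^{-c_1y}.$$
Markov's inequality and (10) give $\mathbf P(\int_0^\epsilon Z_s\,ds<\epsilon/2)\le4\sqrt\epsilon$. Therefore
$$\mathbf E\,\mu(|u|>\sigma y)\le4\sqrt\epsilon+C\epsilon^{-1/2}e^{-c_1y}.$$
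The choice $\epsilon=e^{-c_1y}$ proves the tail bound, and $R\le C\sigma^2$ follows.

Since $\bar u$ is equivariant under modulation,
$$2R=\mathbf E_0\bar u^2+\mathbf E_\sigma(\bar u-\sigma)^2\ge\frac{\sigma^2}2\int\min(dP_0,dP_\sigma)\ge\frac{\sigma^2\rho(\sigma)^2}4\ge\frac{\sigma^2}{4e}.$$

*The limits.* It suffices to show that the finite dimensional laws of $\ell(\sigma s)$ converge to those of a continuous process. Then (10) gives joint convergence of $\int Z_s\,ds$ and $\int sZ_s\,ds$ over bounded intervals, and the tail bound gives convergence of $\bar u/\sigma$ with all moments.

Let $J\to0$. Then $w\to1$ in $L^2$, so (9) gives $D(\sigma s)\to s/2$. All the operators $K_u/S_-$ are within $O(J)$ of the identity. Hence $\ell(\sigma s)-\ell(\sigma s')$ is a constant plus a quadratic form of operator norm $O(J)$ in standard Gaussian variables. Its variance is
$$(2+O(J))\,D(\sigma|s-s'|)\to|s-s'|.$$
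Also $\mathbf E\,\ell(\sigma s)=-(1+O(J))D(\sigma|s|)$. By Lyapunov's theorem the limit is $W(s)-|s|/2$, with $W$ a two-sided Brownian motion. For this log-likelihood, Rubin and Song [9] proved that Pitman's estimate has second moment $16\zeta(3)$.

Let $J\to\infty$. Then $J\sigma\to1$, and by (4), $\psi(\sigma s)\to\sum_k(-s)^k/(k!(k+1)!)$ locally uniformly. By (7), the covariance of $U(s)=(\kappa/J)^{1/2}Y(\sigma s)$ converges locally uniformly. So $U$ converges in law in $L^2_{\rm loc}$, and $\ell(\sigma s)=J\sigma\int_0^s(1-|U|^2)$ converges as required. The limit of $J^2R(J)$ is finite and positive by (8). ∎

## §4. The boundary taper in a finite record

Put $a_f=N^{-1/2}(e^{2\pi inf})_{n=1}^N$. The covariance of $x$ is $T=N\int S(f)a_fa_f^*\,df$, with spectrum in $[c,C]$. Define the unit vector $b_{J,f}$ by $y_J(f)=b_{J,f}^*x$, so that $b_{0,f}=a_f$. When one jump is under discussion we write $\tau=\tau_j$, $J=J_j$ and $S_\pm=S(\tau\pm)$.

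**Lemma.** *The following hold at each jump, for $|u|\le L$.*

*(a) $|a_{\tau+u/N}^*b_{J,\tau}-\hat w(u)|\le N^{-c}$.*

*(b) $\|T^{-1}a_\tau-(S_+S_-)^{-1/2}b_{J,\tau}\|\le N^{-c}$.*

*(c) The record can be coupled with independent edge processes $\xi_1,\dots,\xi_r$, where $\xi_j$ has edge $0$ and levels $S(\tau_j\pm)$, so that*
$$\mathbf E|y_J(\tau+u/N)-\xi_j(we_u)|^2+\mathbf E|y_0(\tau+u/N)-\xi_j(e_u)|^2\le N^{-c}.$$

**Proof.** Define a contraction $\iota:L^2(0,1)\to\mathbb C^N$ by
$$(\iota\phi)_n=e^{2\pi in\tau}N^{1/2}\int_{(n-1)/N}^{n/N}\phi .$$
The oscillation of $w$ on the $n$th interval is at most $C/\min(n,N+1-n)$. So $\iota(we_u)$ is within $CN^{-1/2}$ of $b_{J,\tau+u/N}$, and $\iota e_u$ is as close to $a_{\tau+u/N}$.

Put $\hat\phi_N(v)=a_{\tau+v/N}^*\iota\phi$ for $|v|\le N/2$. For every unit $\phi$,
$$|\hat\phi_N(v)-\hat\phi(v)|\le2\pi|v|/N,\qquad \int|\hat\phi_N|^2dv\le1. \tag{11}$$
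This proves (a).

Let $H=N^{1/4}$, and let $\phi$ be $we_u$ or $e_u$. By (5), $\hat\phi$ has squared norm at most $N^{-c}$ outside $[-H,H]$. By (11), $\hat\phi_N$ has squared norm at least $1-N^{-c}$ inside this interval, and so at most $N^{-c}$ outside it. Inside, $|S(\tau+v/N)-s_0(v)|\le N^{-c}$. Hence for every unit $\chi$,
$$\langle\iota\chi,T\iota\phi\rangle=\int S(\tau+v/N)\,\overline{\hat\chi_N}\,\hat\phi_N\,dv=\langle\chi,K_0\phi\rangle+O(N^{-c}).$$
Let $\chi$ range over the step functions on the grid, which $\iota$ maps isometrically onto $\mathbb C^N$. We get $\|T\iota w-\iota K_0w\|\le N^{-c}$. Theorem 1 gives $\iota K_0w=\sqrt{S_+S_-}\,a_\tau$, and (b) follows.

For (c), write $x_n=\int e^{2\pi inf}\sqrt S\,dB(f)$, where $dB$ is circular complex white noise on $f>0$ and $dB(-f)=\overline{dB(f)}$. Let $dB_j(v)=\sqrt N\,dB(\tau_j+v/N)$ for $|v|\le H$, and continue each $B_j$ by fresh independent noise. Set $\xi_j(\phi)=\int\overline{\hat\phi}\sqrt{s_0}\,dB_j$. These processes are independent, and the bounds just obtained give (c). ∎

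Let $\theta^u$ be (1) with $\tau_j$ moved to $\tau_j+u/N$. Let $\ell_N(u)$ be the exact log-likelihood ratio of $\theta^u$ to $\theta$.

**Theorem 3.** *Uniformly over $\Theta$,*
$$\mathbf E\sup_{|u|\le L}\Big|\ell_N(u)-\int_0^u\big(J-\kappa|y_J(\tau+v/N)|^2\big)dv\Big|\le N^{-c}.$$
*In the coupling of the Lemma, $\mathbf E\sup_{|u|\le L}|\ell_N(u)-\ell(u)|\le N^{-c}$, where $\ell$ is formed from $\xi_j$.*

**Proof.** Let $f=\tau+u/N$ and let $T_u$ be the covariance under $\theta^u$. Then
$$\partial_uT_u=-\Delta_u\,(a_fa_f^*+a_{-f}a_{-f}^*),\qquad \Delta_u=S_+-S_-+O(N^{-c}). \tag{12}$$
Since $x$ and $T_u$ are real,
$$\ell_N'(u)=\Delta_u\big(a_f^*T_u^{-1}a_f-|a_f^*T_u^{-1}x|^2\big).$$
Parts (a) and (b), applied to $\theta^u$, show that this differs from $J-\kappa|y_J(f)|^2$ by $O(N^{-c})$ in $L^1$. Part (c) replaces $y_J(f)$ by $Y(u)$ at the same cost. Now integrate over $|u|\le L$. ∎

## §5. Data adaptive estimate

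Write $z_k=y_0(k/N)$ and $I_k=|z_k|^2$. The estimate has three steps. The first two form a pilot from one-sided averages, in the manner of [8].

1) Cut the indices in $(0,N/2)$ into blocks of length $\lceil\lambda^2\rceil$. Flag a block if the logarithms of the averages of $I_k$ over its two neighbors differ by more than $\delta/2$. Group flagged blocks that lie within $\lambda^3$ of each other. Let $N\tilde\tau_j$ be the left end of the $j$th group.

2) At each $f\in[0,1/2]$, take the logarithm of the average of the $\lfloor\sqrt N\rfloor$ nearest ordinates that no $\tilde\tau_j$ separates from $f$. The one-sided limits at $\tilde\tau_j$ give $\tilde S_\pm$, $\tilde J_j$ and $\tilde\kappa_j$. Subtracting the estimated steps gives $\tilde g$.

3) Let $\hat\tau_j$ be the mean of the probability density on $|f-\tilde\tau_j|\le\lambda^3/N$ that is proportional to
$$\exp\Big\{N\int_{\tilde\tau_j}^f\big(\tilde J_j-\tilde\kappa_j|y_{\tilde J_j}(f')|^2\big)df'\Big\}.$$
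If there is no $j$th group, put $\hat\tau_j=0$.

To analyze the pilot, let $d_k$ be the distance modulo $N$ from $k$ to the nearest $\pm N\tau_j$, with $d_k=\infty$ if $r=0$. The Fejér kernel $F_N$ has integral one and is at most $\min(N,1/(4Nf^2))$. Therefore
$$|\mathbf EI_k-S(k/N)|\le C/(1+d_k)+C\lambda N^{-\alpha}. \tag{13}$$
By (3), an average of $m$ ordinates deviates from its mean by more than $t\le1$ with probability at most $2e^{-cmt^2}$. Apply this to all runs of consecutive ordinates of the two lengths used, with $t$ a small constant in step 1 and $t=N^{-1/8}$ in step 2.

Outside an event of probability $e^{-c\lambda^2}$, every block containing a jump is then flagged, and every flagged block contains or adjoins such a block. So the number of groups is $r$. The $O(\lambda^2)$ ordinates assigned to the wrong side of a jump are negligible in step 2. Thus, for some $c_0>0$,
$$N|\tilde\tau_j-\tau_j|\le3\lambda^2,\qquad |\tilde J_j-J_j|+|\tilde S_\pm-S_\pm|+\|\tilde g-g\|_\infty\le N^{-c_0}. \tag{14}$$
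In this case we say that the pilot *succeeds*.

**Theorem 4.** *Let $0<\alpha\le1$. Uniformly over $\theta\in\Theta$ and $j\le r$,*
$$N^2\,\mathbf E(\hat\tau_j-\tau_j)^2=R(J_j)+o(1).$$
*For every $\theta\in\Theta$, every $j\le r$ and any estimates $t_N$, even ones that use all the other parameters,*
$$\liminf_{N\to\infty}\ \sup_{|u|\le\lambda^3}N^2\,\mathbf E_{\theta^u}(t_N-\tau_j-u/N)^2\ge R(J_j).$$

**Proof.** The derivative of the taper (2) in $J$ has norm at most $C\lambda$. Integrating in $J$ shows that for each $f$,
$$\mathbf E\sup_{|J'-J|\le N^{-c_0}}|y_{J'}(f)-y_J(f)|^2\le C\lambda^2N^{-2c_0}.$$
Combine this with (14), part (c) of the Lemma and Markov's inequality. In the variable $u=N(f-\tau_j)$, the following hold with probability at least $1-N^{-c}$:

- The interval in step 3 contains $[-\lambda^2,\lambda^2]$ and lies in $[-2\lambda^3,2\lambda^3]$.
- On this interval, the exponent differs from $\ell(u)$ plus a constant by at most $N^{-c}$.

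On this event,
$$|N(\hat\tau_j-\tau_j)-\bar u|\le C\lambda^3N^{-c}+\int_{|u|>\lambda^2}(|u|+2\lambda^3)\,\mu(du).$$
The right side tends to zero in $L^2$ by (8). Off the event, $N|\hat\tau_j-\tau_j|$ is at most $2\lambda^3$ if the pilot succeeds, and at most $N$ otherwise. Since $\mathbf E\bar u^4\le C$, it follows that $N(\hat\tau_j-\tau_j)-\bar u\to0$ in $L^2$. This proves the first claim.

For the second, give $u$ the uniform prior on $[-\lambda^3,\lambda^3]$. The Bayes rule is the mean of the density proportional to $e^{\ell_N}$ on this interval. If the true $u$ satisfies $|u|\le\lambda^3-\lambda^2$, Theorem 3 applied at $\theta^u$ gives the two properties above. So the normalized risk of the Bayes rule tends to $R(J_j)$ uniformly over such $u$. These values have prior mass $1-1/\lambda$, and the maximum risk of $t_N$ is at least the Bayes risk. ∎

## §6. Asymptotic equivalence

Draw $V$ uniformly from $\{1,\dots,L\}$, independently of $x$, and cut the line into cells $(V+iL,V+(i+1)L]$. The *window* $W_j$ is the set of integers in the cell containing $N\tau_j$.

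The *reduced record* consists of $V$, the windows, the complex values $z_k$ inside the windows, and the ordinates $I_k$ for all other $k\in[0,N/2]$. Let $\mathcal D$ be the version whose windows are placed by the pilot values $\tilde\tau_j$. It can be computed from the data.

In the *product model* we observe $V$, the true windows, and the following variables, which are independent given $V$.

- Outside the windows, $I_k=S(k/N)\eta_k$. Here $\eta_k$ is standard exponential, except that it is $\chi^2_1$ at $k=0$ and $k=N/2$.
- For each $j$, the vector $(\xi_j(e_k))_{k\in W_j}$, where $\xi_j$ is now an edge process with levels $S(\tau_j\pm)$ and edge $N\tau_j$.

**Theorem 5.** *Let $\alpha>1/2$. The following hold in total variation, uniformly over $\Theta$.*

*(a) The law of $\mathcal D$ is within $o(1)$ of the product model.*

*(b) A Markov kernel that does not depend on $\theta$ carries the product model to within $o(1)$ of the law of $x$.*

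*Hence the Le Cam distance between the two experiments tends to zero.*

**Proof of (a).** With probability $1-O(1/\lambda)$, every $N\tau_j$ is at least $\lambda^9$ from the ends of its cell. Fix such a $V$ for the whole proof. A successful pilot then finds the true windows, so we may work with those.

*Random phases.* Index $z$ by the integers modulo $N$, and let $W=\bigcup_j\pm W_j$. Consider the group of diagonal unitary matrices $\Phi$ with entries $\phi_k=1$ on $W$ and $\phi_{-k}=\bar\phi_k$. It acts orthogonally on $x$, and its orbits are the values of the reduced record. With $\Phi$ Haar distributed, put
$$X^\circ=X-\mathbf E\,\Phi X\Phi^*.$$
This operation deletes the diagonal and the $W\times W$ block of $X$.

Let $\Sigma=\mathbf Ezz^*$ and $\Gamma=\Sigma-\Sigma^\circ$. Let $P$ and $Q$ be the Gaussian laws with these covariances. The matrix $\Gamma$ commutes with the group and has spectrum in $[c,C]$.

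Under $Q$, the reduced record is within $o(1)$ of the product model. Indeed, by (13),
$$\sum_{k\notin W}|\Sigma_{kk}-S(k/N)|^2\le C(\lambda^{-9}+\lambda^2N^{1-2\alpha}).$$
By part (c) of the Lemma, each of the $O(L^2)$ entries of the $W\times W$ block is within $N^{-c}$ of its value in the product model. It remains to show that the group average of $P$ is close to $Q$.

*Size of the perturbation.* Put $A=\Gamma^{-1/2}\Sigma^\circ\Gamma^{-1/2}$, with columns $A_k$. For $k\notin W$, since $\alpha>1/2$,
$$\|A_k\|^2\le C\|(T-S(\tfrac kN))a_{k/N}\|^2\le C\int|S(\tfrac kN+f)-S(\tfrac kN)|^2F_N(f)\,df\le\frac C{d_k}+\frac CN. \tag{15}$$
The diagonal and the $W\times W$ block of $A$ vanish. Hence
$$\|A\|\le C,\qquad\|A\|_F^2\le C\lambda,\qquad\sum_{k\notin W}\|A_k\|^4\le C\lambda^{-9}.$$

*Typical phases.* Write $\Phi=\Pi+\Psi$, where $\Pi$ projects on $W$, and let $A'=\Phi A\Phi^*$. We have
$$\mathbf E\operatorname{tr}AA'=0,\qquad\mathbf E\|A\Psi A\|_F^2=\sum_{k\notin W}\|A_k\|^4.$$
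Changing the pair $\phi_{\pm k}$ alters $\operatorname{tr}AA'$ and $\|A\Psi A\|_F$ by at most $8\|A_k\|^2$. McDiarmid's inequality [7] states that a function of independent variables with bounded differences $c_k$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_k^2)$. So, with probability at least $1-e^{-c\lambda^7}$,
$$|\operatorname{tr}AA'|\le1/\lambda,\qquad\|A\Psi A\|_F\le1/\lambda. \tag{16}$$

Since $\Pi A\Pi=0$,
$$AA'A=(A\Psi A)\Phi^*A+A\Pi(A\Psi^*A).$$
Under (16), the trace norm of $(AA')^2$ is therefore at most $C\lambda^{-1}\|A\|_F=o(1)$. By Weyl's inequality, the squared moduli of the eigenvalues of $AA'$ sum to $o(1)$. Together with the trace bound in (16), this gives $\det(1-AA')=1+o(1)$.

*Second moment.* Let $p=dP/dQ$. Under (16), Gaussian integration gives
$$\mathbf E_Q\,p(z)p(\Phi^*z)=\det(1-AA')^{-1/2}=1+o(1).$$
To see that the integral converges, consider
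$$(1+tA)^{-1}+(1+tA')^{-1}-1=(1+tA)^{-1}(1-t^2AA')(1+tA')^{-1}.$$
This Hermitian matrix is the identity at $t=0$ and is nonsingular for $0\le t\le1$. So it is positive definite at $t=1$.

The Kullback divergence of $P$ from $Q$ is at most $C\lambda$, so $P(p>e^{\lambda^2})=o(1)$. Let $\bar p$ be the group average of $p\,1\{p\le e^{\lambda^2}\}$. Then
$$\mathbf E_Q\bar p=1-o(1),\qquad \mathbf E_Q\bar p^2\le1+o(1)+e^{\lambda^2-c\lambda^7}.$$
Thus $\mathbf E_Q(\bar p-1)^2\to0$, which proves (a).

**Proof of (b).** We restore the missing phases by sampling them from a fitted model. For a log-spectrum $\vartheta$, put $\Omega_\vartheta=(\Sigma_\vartheta^{-1})^\circ$. Given its orbit, $z$ has under $\vartheta$ a law $\mathcal K_\vartheta$ whose density with respect to Haar measure is proportional to $\exp(-z^*\Omega_\vartheta z/2)$. We first need two continuity bounds for $\Omega$.

*Changing $g$ and the heights.* Fix $\alpha'\in(1/2,\alpha)$. Suppose that $\vartheta$ and $\vartheta'$ have the same jump positions, within $3\lambda^2/N$ of the true ones. Suppose also that their heights, and their continuous parts in $C^{\alpha'}$ norm, are bounded and differ by at most $\epsilon$.

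Then $\Sigma$ and $\Gamma$ change by at most $C\epsilon$ in operator norm. The argument of (15), applied to the difference of the spectra, shows that $\Sigma^\circ$ changes by at most $C\epsilon\lambda^{1/2}$ in Frobenius norm. Since $\Omega=-(\Gamma^{-1}\Sigma^\circ\Sigma^{-1})^\circ$ and $\|\Sigma^\circ\|_F\le C\lambda^{1/2}$,
$$\|\Omega_\vartheta-\Omega_{\vartheta'}\|_F\le C\epsilon\lambda^{1/2}. \tag{17}$$

*Moving a jump.* Let $|u|\le3\lambda^2$ and $f=\tau_j+u/N$. By (12), $\partial_uT_u^{-1}$ is a bounded multiple of $bb^*+\bar b\bar b^*$, where $b=T_u^{-1}a_f$. By part (b) of the Lemma, $b$ is within $N^{-c}$ of a bounded multiple of $b_{J,f}$. By part (a), Parseval's identity and (5), the Fourier coefficients of $b_{J,f}$ outside $W_j$ have squared norm
$$1-\sum_{k\in W_j}|a_{k/N}^*b_{J,f}|^2\le\sum_{k\in\mathbb Z\setminus W_j}|\hat w(k-Nf)|^2+N^{-c}\le\lambda^{-8}.$$
Deleting the $W\times W$ block therefore leaves
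$$\|\partial_u\Omega_{\theta^u}\|_F\le C\lambda^{-4}. \tag{18}$$

*The kernel.* Let $m=\lceil N^{c_0/4}\rceil$. Let $g_m$ be the even, piecewise linear interpolant of $g$ at the points $i/2m$. Form $\tilde g_m$ likewise from $\tilde g$, rounding the nodal values and the $\tilde J_j$ to multiples of $1/N$. Let $\tilde\theta$ be (1) with parameters $(\tilde g_m,\tilde J,\tilde\tau)$. It depends only on the $I_k$, and so only on the orbit. The kernel draws $z$ from $\mathcal K_{\tilde\theta}$ and inverts the Fourier transform.

When the pilot succeeds, pass from $\theta$ to $\tilde\theta$ in three stages:
$$(g,J,\tau)\to(g,J,\tilde\tau)\to(g_m,J,\tilde\tau)\to(\tilde g_m,\tilde J,\tilde\tau).$$
At stage $i$, the change in $\Omega$ belongs to a deterministic set of $n_i$ matrices, each of Frobenius norm at most $\epsilon_i$. Only boundedly many block ends satisfy (14), and $\|g-g_m\|_{C^{\alpha'}}\le Cm^{\alpha'-\alpha}$. By (14), (17) and (18), we may take
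$$n_1,n_2\le C,\qquad \ln n_3\le Cm\lambda,$$
$$\epsilon_1=C\lambda^{-2},\qquad\epsilon_2=C\lambda^{1/2}m^{\alpha'-\alpha},\qquad\epsilon_3=C\lambda^{1/2}mN^{-c_0}.$$
In each case $\epsilon_i\ln(2n_i)\to0$.

Let $G_i$ be the largest absolute value of the $n_i$ corresponding quadratic forms in $z$, each centered under $P$. By (3) and Jensen's inequality,
$$\mathbf Ee^{3G_i}\le(2n_i)^{C\epsilon_i}\to1.$$
On each orbit where the pilot succeeds, $d\mathcal K_{\tilde\theta}/d\mathcal K_\theta$ is proportional to $e^h$ with $|h|\le G_1+G_2+G_3$. The total variation distance between these two laws is at most $\int|e^h-1|\,d\mathcal K_\theta$. Its mean is therefore at most $\mathbf Ee^{G_1+G_2+G_3}-1+o(1)$, which tends to zero by Hölder's inequality.

So the kernel, applied to the reduced record, reproduces $P$ up to $o(1)$. By (a), the same is true when it is applied to the product model. ∎

The first consequence is that methods designed for known discontinuities can be transferred to unknown ones.

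**Corollary 1.** *Let $\alpha>1/2$. There is a randomized map $x\mapsto(\tau',x')$ whose output is within $o(1)$ in total variation, uniformly over $\Theta$, of a pair with the following properties. First, $|\tau_j'-\tau_j|\le L/N$ for all $j$. Second, given $\tau'$, the vector $x'$ is a Gaussian record of length $N$ with the same $g$ and $J_j$ and with jumps exactly at the $\tau'_j$.*

**Proof.** Form $\mathcal D$ and let $N\tau_j'$ be the center of the cell of the $j$th window. Redraw the coefficients in that window from the edge process with edge $N\tau'_j$ and the pilot levels. By (14), using these levels in place of the true ones costs $O(LN^{-c})$ in total variation.

In the product model, moving a jump within its cell does not affect the ordinates outside the windows. We have therefore produced the product model for $(g,J,\tau')$, up to $o(1)$. Now apply the kernel of Theorem 5(b). Its bound was proved for each fixed $V$ that keeps the jumps away from the cell ends, and here they are at the centers. ∎

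In particular, the boundary kernel estimate of [10] can be run on $x'$ with its discontinuities placed at the $\tau'_j$. Up to $o(1)$ in total variation, it has the distribution that it has when the discontinuities are known.

The second consequence is that the edge components cannot be dropped.

**Corollary 2.** *Over $\Theta$, the record is not asymptotically equivalent to any of the following:*

*(i) the white noise model $\theta(f)\,df+N^{-1/2}dW(f)$ on $[0,1/2]$;*

*(ii) independent Gaussian Fourier coefficients whose variances are the values $S(k/N)$, or the cell averages of $S$ used in [4];*

*(iii) its own periodogram $(I_k)$ at the Fourier frequencies.*

**Proof.** Take $g=0$ and one jump near $1/4$. By Theorem 3 and uniform integrability, the affinity between the laws of $x$ under $\theta$ and $\theta^u$ tends to $\rho(u)$. Equivalent experiments have the same limiting affinities.

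In (i) the affinity is $e^{-J^2|u|/8}$. By (9), however, $-\ln\rho(u)=O(u^2)$ as $u\to0$.

In (ii) with point values, the affinity is one if no Fourier frequency is crossed, whereas $\rho(u)<1$ for $u\ne0$. With cell averages, put $\tau$ at a cell boundary and take $0<u<1$. Moves by $u$ and by $-u$ multiply the affected variances by $1+u(e^{-J}-1)$ and by $1+u(e^J-1)$. These factors are neither equal nor reciprocal. So the two affinities differ, whereas $\rho$ is even.

For (iii), let $k_0=N\tau$ be an integer. Put $Z_N=e^{\ell_N(u)}$ and $\bar Z_N=\mathbf E[Z_N\mid(I_k)]$. Equivalence would give
$$\mathbf E\big[(Z_N^{1/2}-\bar Z_N^{1/2})^2\bar Z_N^{-1/2}\big]=2\big(\mathbf E\bar Z_N^{1/2}-\mathbf EZ_N^{1/2}\big)\to0,$$
and hence $Z_N-\bar Z_N\to0$ in probability.

Now reverse the signs of $z_{\pm k_0}$. This preserves every $I_k$. It changes the covariance by a bounded matrix of bounded rank, so the new law is contiguous to the old one. The reversal would therefore change $\ell_N(u)$ by $o_P(1)$.

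The first expansion in Theorem 3 also holds for the reversed record, because it uses only a bound on the covariance of the data. By the Lemma, the reversal replaces $Y(v)$ in the limit (6) by $Y(v)-2\overline{\hat w(-v)}\,\xi(e_0)$. Since $w$ is not constant and $\hat w(0)\ne0$, this changes $|Y(0)|$ almost surely. It therefore changes $\ell(u)$ with positive probability for small $u\neq0$, which is a contradiction. ∎

## §7. Summary

For the class (1) with $\alpha>1/2$, a Gaussian record splits asymptotically into independent parts. Away from the jumps the periodogram is a regression sample, as boundary kernel methods assume. Near each jump the phases also carry information, and that part of the record is an edge process.

For every $\alpha>0$, the taper (2) extracts the information about the position of a jump. The three step estimate of §5 attains the optimal error $R(J)/N^2$. Small jumps recover the white noise constant $16\zeta(3)/J^4$. Large jumps can be located with error of order $1/(N|J|)$. This is finer than the Fourier spacing, but coarser than the order $1/(NJ^2)$ that the white noise model predicts.

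These limits in $J$ are taken after $N\to\infty$. We have not treated heights that tend to zero or infinity with $N$, and we have no closed form for $R(J)$.
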